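# A Short Proof of the Segment Bound for Euclidean Locally Monotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

De la Vega and Restrepo showed that every Euclidean locally monotonic regression of degree $\alpha\ge 2$ is obtained by averaging the data over disjoint segments of length at most $2\alpha-3$. We give a short, self-contained proof that uses a single perturbation: adding a constant to an initial segment of the regression. An example shows that the bound is attained. As an application, one such regression of a signal of length $n\ge\alpha$ is computed with $O(n\alpha^2)$ arithmetic operations and comparisons.

## I. INTRODUCTION

Locally monotonic (lomo) regression, introduced by Restrepo and Bovik (1), replaces a signal with a nearest signal that is monotonic on every $\alpha$ consecutive positions. They showed that these regressions arise by *flatting* segments of the data, which in the Euclidean case means averaging over them. De la Vega and Restrepo (2) proved that, in this case, segments of length $2(\alpha-1)$ or more are never needed.

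The proof in (2) is the only earlier one we know. It starts from the flatting result of (1) and a lemma comparing constant approximations. Each long constant segment is split into three parts. The outer parts are treated by building a competing signal, and then a second one when the first is not lomo. The middle part is subdivided and needs a further argument.

We show instead that the partial sums of the data and of the regression agree at certain indices, which we call cuts, and that cuts are never far apart. The perturbation used changes at most one difference of the signal, so neighboring levels need no attention and all segments are treated alike. No result of (1) or (2) is assumed; the Euclidean flatting result is obtained along with the bound.

Two ingredients are borrowed. Splitting a constant segment $\alpha-1$ positions from its end comes from (2). Conditions on partial sums of residuals are classical in isotonic regression (3), and deriving them from step perturbations is standard; see (4, Section 2.2) for total variation penalties. What we add is the observation that one such perturbation preserves local monotonicity both at a jump and deep inside a constant segment, and that this suffices for the whole theorem.

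## II. BASIC RESULTS

Let $n\ge\alpha\ge2$ be integers. A *signal* is a vector $\mathbf x=[x_1,\dots,x_n]\in\mathbf R^n$, and a *window* is a set of $\alpha$ consecutive positions in $\{1,\dots,n\}$. A signal is *lomo-$\alpha$* if on each window it is nondecreasing or nonincreasing. A *lomo-$\alpha$ regression* of $\mathbf x$ is a lomo-$\alpha$ signal $\mathbf s$ that minimizes the Euclidean distance $d(\mathbf x,\mathbf s)$. To *flat* a segment is to replace each of its components with their average. (For $\alpha=1$, every signal is its own regression and no flatting is needed.)

A window *spans* $k$ if it contains both $k$ and $k+1$. An index $k$ with $0<k<n$ is a *jump* of $\mathbf s$ if $s_k\ne s_{k+1}$. An index $k\in\{0,\dots,n\}$ is a *cut* of $\mathbf s$ if it is a jump, or if $\mathbf s$ is constant on every window that spans $k$. In particular, $0$ and $n$ are cuts, since no window spans them.

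**Lemma:**

*If $\mathbf s$ is a lomo-$\alpha$ regression of $\mathbf x$ and $k$ is a cut of $\mathbf s$, then*
$$x_1+\dots+x_k=s_1+\dots+s_k .$$

**Proof:**

Let $\mathbf s^t$ be obtained by adding $t$ to the first $k$ components of $\mathbf s$. Among the differences of consecutive components, only $s_{k+1}-s_k$ can change, so windows that do not span $k$ stay monotonic. If $k$ is a jump, this difference keeps its sign for small $|t|$, so windows spanning $k$ stay monotonic too. Otherwise, each window spanning $k$ was constant and now has at most one nonzero difference, so it is monotonic.

Thus $\mathbf s^t$ is lomo-$\alpha$ for all small $|t|$, and
$$d^2(\mathbf x,\mathbf s^t)=d^2(\mathbf x,\mathbf s)-2t\sum_{l=1}^k(x_l-s_l)+kt^2$$
has a local minimum at $t=0$. Hence the sum is zero. ∎

**Theorem** (de la Vega and Restrepo)**:**

*Let $n\ge\alpha\ge2$. Every Euclidean lomo-$\alpha$ regression $\mathbf s$ of a signal $\mathbf x\in\mathbf R^n$ is obtained by partitioning $\mathbf x$ into segments of length less than $2(\alpha-1)$ and flatting each of them.*

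**Proof:**

Partition $\mathbf x$ at the cuts of $\mathbf s$, and let $i<j$ be consecutive cuts. No jump lies between them, so $\mathbf s$ is constant on $\{i+1,\dots,j\}$. By the Lemma at $i$ and at $j$, this constant is the average of $x_{i+1},\dots,x_j$.

Suppose that $j-i\ge2(\alpha-1)$, and put $k=i+\alpha-1$. Every window spanning $k$ lies in
$$\{k-\alpha+2,\dots,k+\alpha-1\}\subseteq\{i+1,\dots,j\},$$
where $\mathbf s$ is constant. Then $k$ is a cut strictly between $i$ and $j$, a contradiction. ∎

This completes the proof of the main result. The example and the algorithm below are supplements to it.

**Example:**

The length $2\alpha-3$ cannot be lowered. For $\alpha=2$ it equals $1$, so let $\alpha\ge3$. Take $n=2\alpha-1$ and
$$\mathbf x=[-2,1,0,\dots,0,-1,2],\qquad \mathbf u=[-2,0,\dots,0,2].$$
Since $\mathbf u$ is monotonic, any regression $\mathbf s$ satisfies $d^2(\mathbf x,\mathbf s)\le d^2(\mathbf x,\mathbf u)=2$. Either of $s_1\ge s_2$ and $s_{n-1}\ge s_n$ would give $d^2(\mathbf x,\mathbf s)\ge 9/2$. So $\mathbf s$ is nondecreasing on both windows $\{1,\dots,\alpha\}$ and $\{\alpha,\dots,n\}$, and hence throughout. Now
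$$2\ge d^2(\mathbf x,\mathbf s)\ge(1-s_2)^2+(1+s_{n-1})^2=2+2(s_{n-1}-s_2)+s_2^2+s_{n-1}^2$$
forces $s_2=\dots=s_{n-1}=0$, and then $\mathbf s=\mathbf u$. The flatted segment containing position $2$ must lie in $\{2,\dots,n-1\}$ and have average zero. It therefore reaches position $n-1$ and has length $2\alpha-3$.

## III. AN APPLICATION

In (2), the Theorem leads to a polynomial algorithm for $\alpha=3$. The partition at cuts gives one for every $\alpha\ge2$. The method is dynamic programming, used by Sidiropoulos (5) for lomo regression over a finite alphabet and, in shortest-path form, by Bucarey et al. (6) for segmented isotonic regression.

Write $p(B)$ for the average of $\mathbf x$ over an interval $B$ of positions. Form an acyclic directed graph as follows.

1. The vertices are the pairs $(B,\sigma)$ with $1\le |B|\le2\alpha-3$ and label $\sigma=\pm1$. The weight of $(B,\sigma)$ is $\sum_{l\in B}(x_l-p(B))^2$.

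2. An arc goes from $(B,\sigma)$ to $(C,\tau)$ when $C$ immediately follows $B$, $\sigma\,(p(C)-p(B))\ge0$, and either $\tau=\sigma$ or $|C|\ge\alpha-1$.

Call a path *complete* if its intervals cover $\{1,\dots,n\}$. Flatting $\mathbf x$ on these intervals gives a signal $\mathbf y$, and the weight of the path is $d^2(\mathbf x,\mathbf y)$.

*Every complete path gives a lomo-$\alpha$ signal.* A jump $k$ of $\mathbf y$ is the right end of an interval, whose label is the sign of $y_{k+1}-y_k$. Between two jumps of opposite signs the label changes, so an interval of length at least $\alpha-1$ lies between them. A window spanning both would need at least $\alpha+1$ positions.

*Every regression $\mathbf s$ comes from a complete path.* Partition at the cuts, as in the Theorem. Label each interval with the sign of the first jump at or after its right end. If there is none, use the sign of the last jump of $\mathbf s$, or $+1$ if $\mathbf s$ is constant. Only the last condition in item 2 needs checking.

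Suppose that the label of $C=\{i+1,\dots,j\}$ differs from that of its predecessor. Then $i$ is a jump, there is a next jump, and the two have opposite signs; in particular $j<n$. If $|C|\le\alpha-2$, some window spans both $i$ and $j$. Since $\mathbf s$ is not constant on that window, the cut $j$ is a jump. The window then spans two jumps of opposite signs, which is impossible. Hence $|C|\ge\alpha-1$.

Regressions exist because the lomo-$\alpha$ signals form a nonempty closed set, so a complete path of least weight gives a regression. The graph has $O(n\alpha)$ vertices and $O(n\alpha^2)$ arcs. Each average and weight is found in $O(1)$ operations from the partial sums of $x_l$ and $x_l^2$. One pass from left to right therefore finds such a path with $O(n\alpha^2)$ arithmetic operations and comparisons.

## IV. CONCLUSION

The theorem of de la Vega and Restrepo follows from two facts: a Euclidean lomo-$\alpha$ regression has the same partial sums as the data at its cuts, and consecutive cuts are at most $2\alpha-3$ apart. The argument covers every regression and every degree $2\le\alpha\le n$. The bound is sharp, and the same cuts give an algorithm whose operation count is linear in $n$ for fixed $\alpha$.
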